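# RELAXATION OF PARABOLIC BOUNDARY CONTROL PROBLEMS WITH POINTWISE GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control problems for semilinear heat equations in smooth domains. The control enters additively and takes values in a closed set, the gradient of the state is confined pointwise to a closed convex set, and one of these sets is bounded. We show that the usual relaxation by Young measures can give a wrong value, even for a strictly feasible problem with a linear equation and a quadratic cost. We then determine all limits of asymptotically admissible trajectories. They are the relaxed trajectories for which every control value in the support of the Young measure, combined with the mean tangential gradient, satisfies the constraint. If the cost is convex in the control, the corrected problem has the right value, and has a solution whenever it is feasible. For nonconvex costs, three control values suffice to make both relaxations wrong.

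**Mathematics Subject Classification.** 49J45, 49J20, 35K20.

*Keywords and phrases:* Relaxation, Young measures, gradient constraints, oblique derivative problem, convex integration.

## 1. Introduction

We ask how far relaxation by Young measures extends when a state constraint involves derivatives of the state. The problem under study is

$$(P)\qquad \inf\ J(y,v)=\int_Q F(\cdot,y)\,dx\,dt+\int_\Sigma G(\cdot,y,v)\,ds\,dt+\int_\Omega L(\cdot,y(T))\,dx,$$

subject to

$$\partial_ty-\Delta y+\Phi(\cdot,y)=0\ \text{ in }Q,\qquad \partial_ny+\Psi(\cdot,y)=v\ \text{ on }\Sigma,\qquad y(0)=y_o\ \text{ in }\Omega,\tag{1.1}$$

$$\nabla y(x,t)\in Z\quad\text{for all }(x,t)\in Q,\tag{1.2}$$

$$y\in\mathcal C,\qquad v\in V_{ad}=\{v\in L^p(\Sigma)\mid v(s,t)\in K_V(s,t)\ \text{a.e.}\}.$$

Here $\Omega\subset\mathbb R^N$ ($N\ge2$) is a smooth bounded domain with boundary $\Gamma$, $Q=\Omega\times]0,T[$ and $\Sigma=\Gamma\times]0,T[$. The set $Z\subset\mathbb R^N$ is closed and convex. The sets $K_V(s,t)\subset\mathbb R$ and $\mathcal C\subset C(\overline Q)$ are closed. Throughout, either $Z$ is bounded or the sets $K_V(s,t)$ are uniformly bounded. We denote by $(P_\delta)$ the problem in which the state constraints are weakened to

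$$\sup_Q d_Z(\nabla y)\le\delta,\qquad d_{\mathcal C}(y)\le\delta,$$

where $d_Z$ and $d_{\mathcal C}$ are distance functions.

The standard relaxation [20, 22, 23] replaces $v$ by a Young measure $\nu=(\nu_{s,t})$ carried by $K_V$. The state $y_\nu$ solves (1.1) with the barycenter of $\nu$ as control, and the cost $\widetilde J$ is obtained by averaging $G$ against $\nu$. This gives

$$(RP)\qquad\inf\ \{\widetilde J(y_\nu,\nu)\mid y_\nu\in\mathcal C\text{ and }y_\nu\text{ satisfies }(1.2)\}.$$

For constraints of order zero and coercive costs, Arada ([1], Th. 7.4 and Cor. 7.6) proved, in the framework of generalized Young measures, that

$$\min(RP)=\lim_{\delta\searrow0}\inf(P_\delta).\tag{1.3}$$

See also [2] for Dirichlet controls and [11] for integer controls. The proof of (1.3) uses the compactness of the control-to-state mapping into the space where the constraint is imposed. For (1.2) there is no such compactness. On $\Sigma$ we have

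$$\nabla y=\nabla_\Gamma y+(v-\Psi(\cdot,y))\,n,$$

and the tangential gradient $\nabla_\Gamma y$ is, up to compact terms, a singular integral of $v$. Both components may oscillate with amplitude of order one.

We therefore introduce the problem $(RP^\sharp)$, obtained by adding to $(RP)$ the condition

$$\nabla_\Gamma y_\nu+(w-\Psi(\cdot,y_\nu))\,n\in Z\quad\text{for all }w\in\operatorname{supp}\nu_{s,t},\ \text{ for a.a. }(s,t)\in\Sigma.\tag{1.4}$$

Conditions of this form are known in mixed-integer control as vanishing constraints. Kirches, Lenders and Manns [13, 17] use them for mixed control-state constraints, in situations where the state variable in the constraint converges strongly. This is the closest earlier work known to us. Here the tangential gradient oscillates together with the control, so one might expect it to make room for control values that (1.4) forbids. It does so, and this can lower the cost. Our main result is that it nevertheless produces no additional limit trajectory. Optimality conditions for gradient constraints are studied in [5, 6], but we know of no earlier relaxation theorem for pointwise gradient constraints that reach the controlled boundary.

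The paper addresses the following points.

- *Limits of admissible trajectories.* The uniform limits of trajectories admissible for $(P_\delta)$, as $\delta\searrow0$, are exactly the admissible trajectories of $(RP^\sharp)$ (Th. 6.3). Necessity rests on an estimate for an adjoint oblique derivative problem (Sect. 4). Sufficiency rests on a chattering construction that perturbs $\nabla_\Gamma y$ arbitrarily little in $L^\infty$ (Sect. 5).
- *Existence and value.* If $G$ is convex in the control, then (1.3) holds with $(RP^\sharp)$ in place of $(RP)$ whenever $(RP^\sharp)$ is feasible (Th. 6.4). No convexity of $K_V$ is needed.
- *Range of validity of* (1.3). For uniformly bounded $K_V$, the usual relaxation gives the right value when only $\nabla_\Gamma y$ is constrained (Prop. 6.5). It can fail for the constraint $|\nabla y|\le M$ (Ex. 7.1).
- *Nonconvex costs.* With three control values, one can have $\min(RP)<\lim_\delta\inf(P_\delta)<\min(RP^\sharp)$ (Ex. 7.2).

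## 2. Notation and assumptions

The domain $\Omega$ is connected and of class $C^\infty$. We fix $d\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal near $\Gamma$ to the distance to $\Gamma$. The outward normal is extended to $\overline\Omega$ by $n=-\nabla d$. We fix finite exponents $p>N+1$ and $q>N+2$, and a prime denotes the conjugate exponent. Lebesgue norms are written $\|\cdot\|_{\theta,Q}$ and $\|\cdot\|_{\theta,\Sigma}$. Repeated indices are summed, and $\rightharpoonup^*$ denotes weak-star convergence in $L^\infty(\Sigma)$. Below, $\eta$ is a nondecreasing function and $C_o\in\mathbb R$.

**A1** - The function $\Phi$ is measurable in $(x,t)$ and $C^1$ in $y$. For some $\Phi_1\in L^q(Q)$, we have $|\Phi(\cdot,0)|\le\Phi_1$ and $C_o\le\Phi_y'(\cdot,y)\le\Phi_1\eta(|y|)$.

**A2** - $\Psi\in C^2(\overline\Sigma\times\mathbb R)$, $\Psi'_y\ge C_o$, and $y_o\in C^2(\overline\Omega)$.

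**A3** - The integrands $F,G,L$ are Carathéodory functions. For some integrable $F_1,G_1,L_1$,

$$|F(\cdot,y)|\le F_1\eta(|y|),\qquad |G(\cdot,y,w)|\le(G_1+|w|^p)\eta(|y|),\qquad |L(\cdot,y)|\le L_1\eta(|y|).$$

**A4** - The sets $Z$, $\mathcal C$, $K_V(s,t)$ are nonempty and closed, $Z$ is convex, and $K_V$ is measurable. Either $Z$ is bounded, or all the sets $K_V(s,t)$ lie in one bounded interval.

The next assumption is used only where it is mentioned.

**A5** - $G(s,t,y,\cdot)$ is convex.

If $K_V$ is a fixed set with two points, **A5** is no restriction, since $G$ may be replaced by its affine interpolant.

A *relaxed control* is a weakly measurable family $\nu$ of probability measures with $\operatorname{supp}\nu_{s,t}\subset K_V(s,t)$ and $\int_\Sigma\int|w|^p\,d\nu_{s,t}\,ds\,dt<\infty$. The infimum of an infeasible problem is $+\infty$.

## 3. State equation

Let $Sf$ be the solution of

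$$\partial_tz-\Delta z=0\ \text{ in }Q,\qquad\partial_nz=f\ \text{ on }\Sigma,\qquad z(0)=0.$$

We use three groups of classical results.

**Proposition 3.1** ([9]). *Let $1<\theta<\infty$ and $f\in L^\theta(\Sigma)$. The nontangential maximal function of $\nabla Sf$ has $L^\theta(\Sigma)$-norm at most $C\|f\|_{\theta,\Sigma}$. Almost everywhere on $\Sigma$, $\nabla Sf$ has a nontangential limit $Rf+fn$, with $Rf$ tangent to $\Gamma$. In particular,*

$$\|\nabla Sf\|_{\theta,Q}+\|Rf\|_{\theta,\Sigma}\le C\|f\|_{\theta,\Sigma}.$$

*Moreover, $\nabla Sf$ is the integral, against caloric measure, of these lateral values and of the initial value zero.*

**Proposition 3.2** ([14], Chaps. III, IV; [16], Chaps. IV–VII). *There is $\alpha\in]0,1[$ with the following properties.*

(i) *If $\partial_tz-\Delta z=h_0+\operatorname{div}h$, $\partial_nz+h\cdot n=f$ and $z(0)=0$ in the weak sense, then*
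$$\|z\|_{C^{\alpha,\alpha/2}(\overline Q)}\le C(\|h_0\|_{q,Q}+\|h\|_{q,Q}+\|f\|_{q,\Sigma}).$$

(ii) *If $\partial_tz-\Delta z=h_0$ and $z(0)=0$, with homogeneous Dirichlet or Neumann condition, then*
$$\|z\|_{W^{2,1}_q(Q)}+\|z\|_{\infty,Q}+\|\nabla z\|_{C^{\alpha,\alpha/2}(\overline Q)}\le C\|h_0\|_{q,Q}.$$

(iii) *If $0<\mu<1$, $f\in C^{\mu,\mu/2}(\overline\Sigma)$ and $f(\cdot,0)=0$, then $\|\nabla Sf\|_{\infty,Q}\le C\|f\|_{C^{\mu,\mu/2}(\overline\Sigma)}$.*

**Proposition 3.3** ([8]; [16], Chap. XIII). *Let $H\in C^\infty(\overline\Sigma\times\mathbb R^N)$. Suppose that $H(s,t,\xi)$ depends only on $t$ when $|\xi|$ is large, and vanishes when $t$ and $|\xi|$ are both small. Then the problem*

$$\partial_tz-\Delta z=0,\qquad\partial_nz=H(s,t,\nabla_\Gamma z),\qquad z(0)=0$$

*has a solution in $C^\infty(\overline Q)$.*

This is a special case of the classical solvability of uniformly oblique nonlinear boundary problems with compatible data, combined with Schauder regularity.

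Under **A1** and **A2**, equation (1.1) has a unique weak solution $y_v\in C(\overline Q)$ for each $v\in L^p(\Sigma)$, and $\|y_v\|_{\infty,Q}\le C(1+\|v\|_{p,\Sigma})$ ([18], Th. 3.1). We have

$$y_v=y_o+z_v+S\big(v-\Psi(\cdot,y_v)-\partial_ny_o\big),\tag{3.1}$$

where $z_v$ solves the homogeneous Neumann problem with source $\Delta y_o-\Phi(\cdot,y_v)$ and $z_v(0)=0$. The field $\nabla(y_o+z_v)$ is continuous on $\overline Q$. Hence $\nabla y_v$ is continuous on $\Omega\times[0,T]$ and has nontangential limits a.e. on $\Sigma$. Their tangential part defines $\nabla_\Gamma y_v$.

**Lemma 3.4.** *Assume* **A1**, **A2**, *and let $v_k\rightharpoonup^*u$. Then $y_{v_k}\to y_u$ in $C(\overline Q)$, and*

$$\|\nabla y_{v_k}-\nabla y_u-\nabla S(v_k-u)\|_{\infty,Q}\to0.$$

*Moreover, $\nabla S(v_k-u)\to0$ uniformly on compact subsets of $\Omega\times[0,T]$.*

*Proof.* By (3.1) and Proposition 3.2(i), the states are bounded in $C^{\alpha,\alpha/2}(\overline Q)$. Every uniform limit point solves (1.1) with control $u$, so $y_{v_k}\to y_u$. Hence $\Phi(\cdot,y_{v_k})\to\Phi(\cdot,y_u)$ in $L^q(Q)$. The difference $\Psi(\cdot,y_{v_k})-\Psi(\cdot,y_u)$ vanishes at $t=0$ and tends to zero in $C^{\mu,\mu/2}(\overline\Sigma)$ for $\mu<\alpha$. Parts (ii) and (iii) of Proposition 3.2 give the second assertion. The last one follows from interior estimates, because $S(v_k-u)\to0$ uniformly. □

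Part (ii) of the next lemma is a variant of Tartar's commutation lemma [21].

**Lemma 3.5.** (i) *For $a\in C^\infty(\overline\Sigma)$, the operator $f\mapsto R(af)-aRf$ is compact from $L^q(\Sigma)$ into $L^\infty(\Sigma)^N$.*

(ii) *If $A\subset\Sigma$ is measurable and $f_k\rightharpoonup^*0$, then $R(1_Af_k)-1_ARf_k\to0$ in $L^\theta(\Sigma)^N$ for all $\theta<\infty$.*

(iii) *There is a compact operator $\Lambda:L^q(\Sigma)\to C(\overline\Sigma)^N$ such that*

$$Rf=S(\nabla_\Gamma f)|_\Sigma+\Lambda f$$

*for all smooth $f$ vanishing near $t=0$, where $S$ acts on Cartesian components. If $f\in L^q(\Sigma)$ depends only on $t$, then $Rf=\Lambda f$.*

*Proof.* Set $z=Sf$.

(i) Extend $a$ smoothly to $\overline Q$ with $\partial_na=0$. The function $w=S(af)-az$ solves the homogeneous Neumann problem with source $2\nabla a\cdot\nabla z+(\Delta a-\partial_ta)z$. The $L^q(Q)$-norm of this source is at most $C\|f\|_{q,\Sigma}$. Thus

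$$R(af)-aRf=\nabla_\Gamma w+z\nabla_\Gamma a$$

has Hölder norm at most $C\|f\|_{q,\Sigma}$.

(ii) Replacing $1_A$ by a smooth $a$ changes the commutator by at most $C\|1_A-a\|_{2\theta,\Sigma}$ in $L^\theta$ ($\theta>1$), uniformly in $k$. Now apply (i).

(iii) Let $\tau=e_i-n_in$ and $w=\tau\cdot\nabla z$, so that $w=(Rf)_i$ on $\Sigma$. With $h_j=-2D_j\tau\cdot\nabla z$, we find

$$\partial_tw-\Delta w=\operatorname{div}h+\Delta\tau\cdot\nabla z,\qquad\partial_nw=(\nabla_\Gamma f)_i+[n,\tau]\cdot\nabla z,$$

where $[n,\tau]$ is the Lie bracket. Therefore $w-S((\nabla_\Gamma f)_i)$ solves the problem of Proposition 3.2(i), with data bounded pointwise by $C|\nabla z|$. By Proposition 3.1, its Hölder norm is at most $C\|f\|_{q,\Sigma}$. Its trace defines $(\Lambda f)_i$. The extension to $L^q(\Sigma)$ and the last assertion follow by density. □

## 4. Adjoint equation with an oblique boundary condition

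### 4.1. Higher integrability

The following estimate requires neither smallness nor continuity of the field $\beta$. It is a boundary counterpart of the Fabes–Stroock estimate for adjoint solutions [10]. Related results for differential constraints with values in narrow cones are proved in [3]. The weighted integration by parts in Step 4 is a device known from estimates of Jacobians by harmonic extension; see [15].

**Theorem 4.1.** *For every $b>0$ there are $r>1$ and $C>0$ with the following property. For each measurable tangent field $\beta$ on $\Sigma$ with $|\beta|\le b$, there is $\zeta\ge0$ such that $\|\zeta\|_{r,\Sigma}\le C$ and*

$$\int_\Sigma\zeta\,(f+\beta\cdot Rf)=\int_\Sigma f\qquad\text{for all }f\in L^{r'}(\Sigma).\tag{4.1}$$

*Proof.* It suffices to treat smooth fields vanishing near $t=0$ and $t=T$. Indeed, a general $\beta$ is the a.e. limit of such fields $\beta_j$ with $|\beta_j|\le b$. Then $\beta_j\cdot Rf\to\beta\cdot Rf$ in $L^{r'}(\Sigma)$, and any weak limit point of the corresponding $\zeta_j$ satisfies (4.1).

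For smooth $\beta$, let $\zeta\in C^\infty(\overline Q)$ solve the linear oblique problem

$$-\partial_t\zeta-\Delta\zeta=0,\qquad\partial_n\zeta=\operatorname{div}_\Gamma(\zeta\beta),\qquad\zeta(T)=1.$$

The strong maximum principle and Hopf's lemma give $\zeta>0$. Green's formula for $\zeta$ and $Sf$ gives (4.1), since $\int_\Omega Sf(T)=\int_\Sigma f$.

To estimate $\zeta$, reverse time, so that $\partial_t\zeta=\Delta\zeta$ and $\zeta=1$ near $t=0$. The constants below depend on $\beta$ only through $b$. For smooth $U$ we have

$$\int_Qd\,(\Delta-\partial_t)U=\int_\Sigma U+\int_QU\Delta d+\int_\Omega d\,\big(U(0)-U(T)\big).\tag{4.2}$$

**Step 1.** *Preliminary bounds.* The boundary condition gives $\int_\Omega\zeta(t)=|\Omega|$. Taking $U=\zeta$ in (4.2), we obtain $\|\zeta\|_{1,\Sigma}\le C$.

For $\varphi\in C_c^\infty(Q)$, let $\psi$ solve $-\partial_t\psi-\Delta\psi=\varphi$, $\psi|_\Sigma=0$, $\psi(T)=0$. Then

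$$\int_Q\zeta\varphi=\int_\Omega\psi(0)-\int_\Sigma\zeta\,\partial_n\psi\le C\|\varphi\|_{q,Q}$$

by Proposition 3.2(ii). Hence

$$\|\zeta\|_{1,\Sigma}+\|\zeta\|_{q',Q}\le C.\tag{4.3}$$

**Step 2.** *Extension of the boundary condition to $Q$.* Let $B_{ij}$ solve the heat equation with zero initial value and boundary value $\zeta(n_i\beta_j-n_j\beta_i)$. The matrix $B$ is antisymmetric, and $|B_{ij}|\le b\zeta$ by the maximum principle. For smooth $\phi$, antisymmetry gives

$$\int_\Gamma\phi\,n_iD_jB_{ij}=\int_\Omega D_i\phi\,D_jB_{ij}=\int_\Gamma D_i\phi\,B_{ij}n_j=-\int_\Gamma\zeta\beta\cdot\nabla\phi.$$

Thus $n_iD_jB_{ij}=\operatorname{div}_\Gamma(\zeta\beta)$ on $\Sigma$. Set

$$V_i=D_i\zeta-D_jB_{ij},\qquad w=n\cdot V.$$

The field $V$ solves the heat equation, and $w$ vanishes on $\Sigma$ and at $t=0$. With $\varphi$ and $\psi$ as in Step 1,

$$\int_Qw\varphi=\int_Q\psi\,(-2\nabla n_i\cdot\nabla V_i-V_i\Delta n_i)=\int_QV_iP_i,\qquad P_i=2\nabla\psi\cdot\nabla n_i+\psi\Delta n_i.$$

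We integrate by parts once more to remove the derivatives from $\zeta$ and $B$. This yields

$$\Big|\int_Qw\varphi\Big|\le C\big(\|\zeta\|_{1,\Sigma}\|P\|_{\infty,Q}+\|\zeta\|_{q',Q}\|\nabla P\|_{q,Q}\big)\le C\|\varphi\|_{q,Q}.$$

Therefore

$$\|w\|_{q',Q}\le C.\tag{4.4}$$

**Step 3.** *Weighted energy estimates.* Let $1<r\le q'$, and note that $q'<4/3$. Set $I=\int_\Sigma\zeta^r$ and $M=B/\zeta$. From (4.2) with $U=\zeta^r$, and from (4.3), we get

$$r(r-1)\int_Qd\,\zeta^{r-2}|\nabla\zeta|^2\le I+C.\tag{4.5}$$

Each entry $m$ of $M$ satisfies $|m|\le b$ and $(\Delta-\partial_t)m=-2\nabla\zeta\cdot\nabla m/\zeta$. Consequently,

$$\begin{aligned}(\Delta-\partial_t)(\zeta^rm^2)&=2\zeta^r|\nabla m|^2+4(r-1)\zeta^{r-1}m\nabla\zeta\cdot\nabla m+r(r-1)\zeta^{r-2}m^2|\nabla\zeta|^2\\&\ge\zeta^r|\nabla m|^2+(r-1)(4-3r)\zeta^{r-2}m^2|\nabla\zeta|^2\ \ge\ \zeta^r|\nabla m|^2.\end{aligned}$$

Taking $U=\zeta^rm^2$ in (4.2) gives $\int_Qd\,\zeta^r|\nabla m|^2\le b^2(I+C)$. Hence

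$$\int_Qd\,\zeta^r\sum_j(D_iM_{ij})^2\le N^3b^2(I+C).\tag{4.6}$$

**Step 4.** *Absorption.* By the divergence theorem and the definition of $w$,

$$I=\int_Q\zeta^r\operatorname{div}n+r\int_Q\zeta^{r-1}w+r\int_Q\zeta^{r-1}n_iD_jB_{ij}.$$

The first two terms are bounded by (4.3) and (4.4), because $(r-1)q\le q'$. In the third term we integrate by parts twice. We use that $n_in_jB_{ij}$, $D_jn_i\,B_{ij}$ and $M_{ij}D_iD_j(\zeta^r)$ vanish by antisymmetry, and that $d=0$ on $\Gamma$:

$$r\int_Q\zeta^{r-1}n_iD_jB_{ij}=(r-1)\int_QD_id\;M_{ij}D_j(\zeta^r)=-(r-1)\int_Qd\;D_iM_{ij}\,D_j(\zeta^r).$$

The Cauchy–Schwarz inequality, (4.5) and (4.6) now give

$$I\le C+N^{3/2}b\sqrt{r(r-1)}\,(I+C).$$

Choose $r$ so close to $1$ that $N^{3/2}b\sqrt{r(r-1)}\le1/2$. Since $I$ is finite, we obtain $I\le C$. □

### 4.2. Cluster points of boundary gradients

The next theorem replaces the missing compactness of $R$. Its role is similar to that of Bony's maximum principle [4] for second order equations.

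**Theorem 4.2.** *Let $f_k\rightharpoonup^*0$. For almost every $(s,t)\in\Sigma$, the sequence $(Rf_k(s,t),f_k(s,t))_k$ has cluster points $(0,w_-)$ and $(0,w_+)$ with $w_-\le0\le w_+$.*

*Proof.* We claim that, for every $b>0$,

$$\limsup_k\,(f_k-b|Rf_k|)\ge0\quad\text{a.e. on }\Sigma.\tag{4.7}$$

If not, there are $\rho>0$ and a set $A$ of positive measure such that $f_k-b|Rf_k|\le-\rho$ on $A$ for all $k\geq k_o$. Set $\beta_k=-b1_ARf_k/|Rf_k|$, with $\beta_k=0$ where $Rf_k=0$. Let $\zeta_k$ be given by Theorem 4.1.

Taking $f=1_A$ in (4.1), we get

$$|A|\le\int_A\zeta_k(1+b|R1_A|)\le\Big(\int_A\zeta_k\Big)^{1/2}\|\zeta_k\|_{r,\Sigma}^{1/2}\,\big\|1+b|R1_A|\big\|_{2r',\Sigma}.$$

So $\int_A\zeta_k\ge c>0$, with $c$ independent of $k$. Taking $f=1_Af_k$ and using Lemma 3.5(ii), we get

$$\int_Af_k=\int_A\zeta_k(f_k-b|Rf_k|)+\int_\Sigma\zeta_k\beta_k\cdot\big(R(1_Af_k)-1_ARf_k\big)\le-\rho c+o(1).$$

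This contradicts $f_k\rightharpoonup^*0$ and proves (4.7).

Fix a point at which $(f_k)$ is bounded and (4.7) holds for all positive integers $b$. There are indices $k_b\to\infty$ with $f_{k_b}-b|Rf_{k_b}|\ge-1/b$ at this point. Then $Rf_{k_b}\to0$ and $\liminf_b f_{k_b}\ge0$, which gives $w_+$. The same argument for $-f_k$ gives $w_-$. □

## 5. Chattering with small tangential gradient

The operator $R$ is not bounded on $L^\infty(\Sigma)$, and a spatial jump of the control produces a logarithmic singularity of $\nabla_\Gamma y$. Chattering controls therefore cannot simply be restricted to measurable sets. We first construct suitable cut-off functions, in analogy with Havin's lemma for bounded analytic functions [12].

**Lemma 5.1.** *For every $\varepsilon>0$ there is $\omega>0$ with the following property. If $E\subset\Sigma$ is measurable, $|E|<\omega$, and $m\in C^\infty([0,T];[0,1])$, then there is a measurable $\chi$ such that*

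$$m1_E\le\chi\le m,\qquad\|\chi\|_{2,\Sigma}\le\varepsilon,\qquad\|R\chi\|_{\infty,\Sigma}\le\varepsilon.$$

*Proof.* It suffices to prove the statement with $1_E$ replaced by a function $\sigma\in C_c^\infty(\Sigma;[0,1])$ with $\int_\Sigma\sigma<\omega$. Indeed, we can then let $\sigma\to1_E$ in $L^1(\Sigma)$ and take a weak limit point of the functions $\chi$.

Set $\rho=\varepsilon/(3\sqrt N)$ and $b=2/\rho$. Choose $\kappa\in C^\infty(\mathbb R^N;[0,1])$ with $\kappa=0$ for $|\xi|\le\rho/2$ and $\kappa=1$ for $|\xi|\ge\rho$. Apply Proposition 3.3 with $H=m(\sigma+(1-\sigma)\kappa)$. The function $\chi=\partial_nz$ is smooth, vanishes near $t=0$, and satisfies

$$\chi=m\big(\sigma+(1-\sigma)\kappa(R\chi)\big).$$

Thus $m\sigma\le\chi\le m$ and $\chi-b|R\chi|\le\sigma$. Theorem 4.1, with $\beta=-bR\chi/|R\chi|$ where $R\chi\ne0$ and $\beta=0$ elsewhere, gives

$$\int_\Sigma\chi=\int_\Sigma\zeta(\chi-b|R\chi|)\le\int_\Sigma\zeta\sigma\le C\omega^{1/r'}.$$

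Here $C$ and $r$ do not depend on $m$ or $\sigma$. Since $0\le\chi\le1$, we can fix $\omega$ so small that $\|\chi\|_{2,\Sigma}\le\varepsilon$ and $\|\Lambda\chi\|_{\infty,\Sigma}\le\rho$.

Let $w=S((\nabla_\Gamma\chi)_i)$, and suppose that $\max|w|>2\rho$. By the strong maximum principle and Hopf's lemma, this maximum is attained at a point of $\Gamma\times]0,T]$ where $\partial_nw\ne0$. At that point $|R\chi|>\rho$, by Lemma 3.5(iii). Hence $\chi=m(t)$ nearby, and $\partial_nw=(\nabla_\Gamma\chi)_i=0$, a contradiction. Therefore $|(R\chi)_i|\le3\rho$ for every $i$. □

From now on, $|\cdot|_w$ is a continuous norm on $L^2(\Sigma)$ that induces the weak topology on bounded sets.

**Lemma 5.2.** *Let $a\in L^\infty(\Sigma)$, $a\ge0$. There is a sequence $\phi_k\rightharpoonup^*0$ such that*

$$|\phi_k|\le a,\qquad\|\phi_k\|_{2,\Sigma}\ge\tfrac18\|a\|_{2,\Sigma},\qquad\|R\phi_k\|_{\infty,\Sigma}\to0.$$

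*Proof.* We may suppose that $a\le1$ and $a\not\equiv0$. Let $0<\varepsilon<\|a\|_{2,\Sigma}/16$, and let $\omega$ be given by Lemma 5.1.

There is a smooth $\tilde a$ with values in $[0,1]$ such that $\|\tilde a\|_{2,\Sigma}\ge\frac12\|a\|_{2,\Sigma}$ and $E=\{\tilde a>a\}$ has measure less than $\omega$. To obtain it, take smooth $[0,1]$-valued functions $a_j\to a$ a.e., and a smooth $\lambda$ with $(x-2\rho)^+\le\lambda(x)\le(x-\rho)^+$. Then put $\tilde a=\lambda(a_j)$, with $\rho$ small and $j$ large.

Let $\chi_k$ be given by Lemma 5.1 for $E$ and $m_k(t)=\frac12(1+\sin kt)$. Choose indices with $k_{j+1}\ge2k_j$ along which $\chi_{k_j}$ converges weakly-star, and set

$$\psi_j=(m_{k_j}-\chi_{k_j})-(m_{k_{j+1}}-\chi_{k_{j+1}}).$$

Then $|\psi_j|\le1$, $\psi_j=0$ on $E$, and $\psi_j\rightharpoonup^*0$. In particular $|\tilde a\psi_j|\le a$.

By Lemma 3.5(iii), $R(m_{k_j}-m_{k_{j+1}})\to0$ uniformly. Lemma 3.5(i) then gives

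$$\limsup_j\|R(\tilde a\psi_j)\|_{\infty,\Sigma}\le2\varepsilon.$$

Since $(m_{k_j}-m_{k_{j+1}})^2\rightharpoonup^*1/4$, we also have

$$\liminf_j\|\tilde a\psi_j\|_{2,\Sigma}\ge\tfrac12\|\tilde a\|_{2,\Sigma}-2\varepsilon>\tfrac18\|a\|_{2,\Sigma}.$$

For large $j$, the function $\phi=\tilde a\psi_j$ thus satisfies the first two inequalities of the lemma, together with $\|R\phi\|_{\infty,\Sigma}\le3\varepsilon$ and $|\phi|_w\le\varepsilon$. Let $\varepsilon$ tend to zero. □

We now iterate, following the usual scheme of convex integration; compare [7].

**Theorem 5.3.** *Let $v_-\le u\le v_+$ belong to $L^\infty(\Sigma)$. There are measurable functions $v_k$, with $v_k(s,t)\in\{v_-(s,t),v_+(s,t)\}$ a.e., such that*

$$v_k\rightharpoonup^*u,\qquad\|R(v_k-u)\|_{\infty,\Sigma}\to0.$$

*Proof.* Fix $\varepsilon>0$ and set $u_0=u$. Given $u_j$ between $v_-$ and $v_+$, let $a_j=\min(u_j-v_-,\,v_+-u_j)$. By Lemma 5.2, we can choose $\phi_j$ such that

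$$|\phi_j|\le a_j,\qquad\|\phi_j\|_{2,\Sigma}\ge\tfrac18\|a_j\|_{2,\Sigma},$$

$$\|R\phi_j\|_{\infty,\Sigma}+|\phi_j|_w\le2^{-j-1}\varepsilon,\qquad\sum_{i<j}\Big|\int_\Sigma\phi_i\phi_j\Big|\le2^{-j}.$$

The function $u_{j+1}=u_j+\phi_j$ again lies between $v_-$ and $v_+$. For $k<l$,

$$\Big|\,\|u_l-u_k\|_{2,\Sigma}^2-\sum_{k\le j<l}\|\phi_j\|_{2,\Sigma}^2\Big|\le2^{1-k}.$$

The case $k=0$ shows that $\sum_j\|\phi_j\|^2_{2,\Sigma}<\infty$. Hence $(u_j)$ is a Cauchy sequence in $L^2(\Sigma)$, and $a_j\to0$ in $L^2(\Sigma)$. The limit $v$ satisfies $\min(v-v_-,v_+-v)=0$ and $\|R(v-u)\|_{\infty,\Sigma}+|v-u|_w\le\varepsilon$. Let $\varepsilon$ tend to zero. □

## 6. Relaxation results

For a trajectory $y$, set

$$D_y(s,t)=\{w\in\mathbb R\mid\nabla_\Gamma y(s,t)+(w-\Psi(s,t,y(s,t)))\,n(s)\in Z\}.$$

This is a closed interval, possibly empty. Condition (1.4) reads $\operatorname{supp}\nu\subset D_{y_\nu}$ a.e.

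Let $u$ be measurable, and suppose that $K_V$ meets both $]-\infty,u]$ and $[u,+\infty[$ a.e. Define

$$u_-=\max\big(K_V\cap\,]-\infty,u]\big),\qquad u_+=\min\big(K_V\cap[u,+\infty[\big).$$

These functions are measurable ([19], Chap. 14). We write $\nu^u$ for the Young measure carried by $\{u_-,u_+\}$ with barycenter $u$.

If **A5** holds and $y,u_-,u_+$ are bounded, there is $\lambda\in L^1(\Sigma)$ such that, a.e. on $\Sigma$,

$$G(\cdot,y,w)\ge\int G(\cdot,y,\cdot)\,d\nu^u+\lambda\,(w-u)\qquad\text{for all }w\in K_V.\tag{6.1}$$

Indeed, take for $\lambda$ the slope of the chord between $u_-$ and $u_+$, or the right derivative at $u$ if these points coincide. The inequality holds because $K_V$ does not meet $]u_-,u_+[$. The integrability of $\lambda$ follows from convexity and **A3**.

We also note that, if $y_k\to y$ uniformly and $(v_k)$ is bounded in $L^\infty(\Sigma)$, then dominated convergence gives

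$$J(y_k,v_k)-J(y,v_k)\to0.\tag{6.2}$$

### 6.1. Closure and denseness

**Proposition 6.1.** *Assume* **A1**–**A4**. *Let $v_k\in V_{ad}$ satisfy $\sup_Qd_Z(\nabla y_{v_k})\to0$. Then, along a subsequence, $v_k\rightharpoonup^*u$ and $y_{v_k}\to y_u$ uniformly. The measure $\nu^u$ is a relaxed control with uniformly bounded supports, and* (1.2) *and* (1.4) *hold for it. Under* **A5**, *along the same subsequence,*

$$\widetilde J(y_u,\nu^u)\le\liminf_kJ(y_{v_k},v_k).$$

*Proof.* For large $k$, the controls are bounded in $L^\infty(\Sigma)$. This is clear if $K_V$ is uniformly bounded. If $Z$ is bounded, the functions $\partial_ny_{v_k}$ are uniformly bounded. The estimate for (1.1), used with $\Psi=0$ and these data, bounds $y_{v_k}$, and hence also $v_k=\partial_ny_{v_k}+\Psi(\cdot,y_{v_k})$.

Extract a subsequence with $v_k\rightharpoonup^*u$, and put $y=y_u$. By Lemma 3.4, $y_{v_k}\to y$ uniformly and $y$ satisfies (1.2). Moreover,

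$$d_Z\big(\nabla_\Gamma y+R(v_k-u)+(v_k-\Psi(\cdot,y))n\big)\to0\quad\text{in }L^\infty(\Sigma).$$

Apply Theorem 4.2 to $f_k=v_k-u$. Since $K_V(s,t)$ and $Z$ are closed, at almost every point there are

$$w_-,w_+\in K_V\cap D_y\quad\text{with}\quad w_-\le u\le w_+,\qquad|w_\pm|\le\sup_k\|v_k\|_{\infty,\Sigma}.$$

Thus $u_\pm$ are defined and lie in $[w_-,w_+]\subset D_y$. This proves (1.4). For the last assertion, take $w=v_k$ in (6.1), integrate, and use (6.2). □

The measure $\nu^u$ need not be the Young measure generated by $(v_k)$. The latter may violate (1.4), and does so in Example 7.2.

**Proposition 6.2.** *Assume* **A1**–**A4**. *Let $v_-\le u\le v_+$ belong to $L^\infty(\Sigma)$. Suppose that $y=y_u$ satisfies* (1.2) *and that $v_\pm\in K_V\cap D_y$ a.e. Let $\nu$ be carried by $\{v_-,v_+\}$, with barycenter $u$. Then there are $v_k\in V_{ad}$ such that*

$$y_{v_k}\to y\ \text{ in }C(\overline Q),\qquad\sup_Qd_Z(\nabla y_{v_k})\to0,\qquad J(y_{v_k},v_k)\to\widetilde J(y,\nu).$$

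*Proof.* Take the sequence of Theorem 5.3, and set $\varepsilon_k=\|R(v_k-u)\|_{\infty,\Sigma}$.

**Step 1.** *States and costs.* The states converge by Lemma 3.4. On $\{v_-<v_+\}$, the indicator of $\{v_k=v_+\}$ equals $(v_k-v_-)/(v_+-v_-)$. It therefore converges weakly-star to $\nu(\{v_+\})$ on this set. Together with (6.2), this gives the convergence of the costs.

**Step 2.** *The constraint.* By (3.1), $\nabla y=c+\nabla Sf$, with $c\in C(\overline Q)^N$ and $f\in L^\infty(\Sigma)$. By Lemma 3.4, it suffices to prove that $d_Z(\xi_k)\to0$ uniformly, where

$$\xi_k=\nabla y+\nabla S(v_k-u)=c+\nabla S(f+v_k-u).$$

The boundary value of $\xi_k$ is $\nabla_\Gamma y+(v_k-\Psi(\cdot,y))n+R(v_k-u)$. It lies within $\varepsilon_k$ of $Z$, because $v_k\in D_y$. The initial value of $\xi_k$ is $\nabla y_o$, which lies in $Z$ by (1.2) and continuity.

Let $h\in C(\overline Q)^N$ solve the heat equation with $h=c$ on the parabolic boundary. By Proposition 3.1, $h+\nabla S(f+v_k-u)$ is an average of the boundary and initial values of $\xi_k$. Since $d_Z$ is convex, we deduce that

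$$d_Z(\xi_k)\le\varepsilon_k+|c-h|.$$

From (1.2) we also have $d_Z(\xi_k)\le|\nabla S(v_k-u)|$. The function $|c-h|$ is continuous and vanishes on $\overline\Sigma$. We conclude by using the first bound near $\overline\Sigma$, and the second bound with Lemma 3.4 elsewhere. □

**Theorem 6.3.** *Assume* **A1**–**A4**. *Let $X_\delta$ and $X^\sharp$ be the sets of admissible trajectories of $(P_\delta)$ and $(RP^\sharp)$. Then*

$$\bigcap_{\delta>0}\operatorname{cl}X_\delta=X^\sharp,$$

*where the closure is taken in $C(\overline Q)$.*

*Proof.* The inclusion $\subset$ follows from Proposition 6.1 and the closedness of $\mathcal C$.

Conversely, let $\nu$ be admissible for $(RP^\sharp)$, with barycenter $u$ and state $y$. Its supports lie in $K_V\cap D_y$, so they are uniformly bounded by **A4**. Since

$$\min\operatorname{supp}\nu\le u_-\le u\le u_+\le\max\operatorname{supp}\nu,$$

the functions $u_\pm$ are bounded and take values in $K_V\cap D_y$. Apply Proposition 6.2 with $v_\pm=u_\pm$. □

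### 6.2. Existence and value of the relaxed problem

**Theorem 6.4.** *Assume* **A1**–**A5**. *Then*

$$\lim_{\delta\searrow0}\inf(P_\delta)=\inf(RP^\sharp).$$

*If $(RP^\sharp)$ is feasible, it has a solution of the form $\nu^u$.*

*Proof.* Denote the monotone limit by $\ell$. Let $\nu$ be admissible for $(RP^\sharp)$, with barycenter $u$. By the preceding proof, Proposition 6.2 applies to $\nu^u$ and gives $\ell\le\widetilde J(y_u,\nu^u)$. Integrating (6.1) against $\nu$ gives $\widetilde J(y_u,\nu^u)\le\widetilde J(y_u,\nu)$. Hence $\ell\le\inf(RP^\sharp)$.

If $\ell<+\infty$, choose $v_k$ admissible for $(P_{1/k})$ with $J(y_{v_k},v_k)\to\ell$. Proposition 6.1 provides a measure $\nu^u$, admissible for $(RP^\sharp)$, whose cost is at most $\ell$. □

If the normal derivative is absent from the constraint, the usual relaxation needs no correction.

**Proposition 6.5.** *Assume* **A1**–**A4**, *with $K_V$ uniformly bounded. Replace* (1.2) *by the condition $\nabla_\Gamma y\in Z$ a.e. on $\Sigma$, and modify $(RP)$ and $(P_\delta)$ accordingly. Then $\lim_{\delta\searrow0}\inf(P_\delta)=\inf(RP)$.*

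*Proof.* Let $v_k$ be admissible for $(P_{1/k})$. A subsequence generates a relaxed control $\nu$, and $J(y_{v_k},v_k)\to\widetilde J(y_\nu,\nu)$ by Lemma 3.4 and (6.2). The tangential gradients converge weakly in $L^2(\Sigma)^N$. Since $Z$ is convex, $\nu$ is admissible for $(RP)$.

Conversely, let $\nu$ be admissible for $(RP)$, with barycenter $u$ and state $y$. Among the probability measures on the compact set $K_V(s,t)$ with barycenter $u(s,t)$, the integral of $G(s,t,y(s,t),\cdot)$ is minimized by one with at most two atoms. These atoms $v_-\le u\le v_+$ can be selected measurably ([19], Chap. 14). For the sequence of Theorem 5.3, Lemma 3.4 gives $\nabla_\Gamma y_{v_k}\to\nabla_\Gamma y$ in $L^\infty(\Sigma)^N$. Step 1 of the proof of Proposition 6.2 gives $y_{v_k}\to y$ and $\lim_kJ(y_{v_k},v_k)\le\widetilde J(y,\nu)$. □

## 7. Examples

In both examples $\Phi=\Psi=0$ and $K_V$ is finite, so concentration effects play no role.

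**Example 7.1** (failure of the usual relaxation). Let $\Omega$ be the unit ball of $\mathbb R^N$, let $\mathcal C=C(\overline Q)$, and set

$$y_o(x)=\frac{x_1}2,\qquad K_V=\{-1,0,1\},\qquad Z=\Big\{|\xi|\le\frac{11}{10}\Big\},\qquad J=\int_Q(y-y_o)^2.$$

*The problem is strictly feasible, and $0=\min(RP)<\lim_{\delta\searrow0}\inf(P_\delta)$.*

*Proof.* The Neumann heat semigroup of a convex domain does not increase Lipschitz constants. So the control $v=0$ gives $|\nabla y|\le1/2$. Any relaxed control with barycenter $u=s_1/2$ gives $y=y_o$. Hence $\min(RP)=0$.

By Theorem 6.4, the limit is the minimum of $(RP^\sharp)$. If it were zero, a solution would have state $y_o$ and barycenter $s_1/2$. Where $s_1\ne0$, its support would contain $1$ or $-1$. Condition (1.4) would then require

$$1+\tfrac14(1-s_1^2)\le\tfrac{121}{100},$$

which is false for $0<|s_1|<2/5$. □

Convexifying the set of admissible boundary gradients does not detect this gap. With $u=s_1/2$, we have on $\Gamma$

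$$\nabla y_o=|u|\,(\operatorname{sgn}u)\,n+(1-|u|)\,\frac{\nabla_\Gamma y_o}{1-|u|}.$$

This is a convex combination of two interior points of $Z$ whose normal components belong to $K_V$.

**Example 7.2** (**A5** cannot be omitted from Theorem 6.4). Let $\Omega$ be the unit disc, with polar angle $\vartheta\in\,]-\pi,\pi]$. Let $T=1$, $y_o=0$, $F=L=0$, $\mathcal C=\{0\}$, and

$$K_V=\{-1,1,2\},\qquad Z=\{\xi_1\le\tfrac32,\ |\xi_2|\le3\},\qquad G=-\gamma(\vartheta)(w^2-1),$$

where $\gamma=(\cos\vartheta-\frac34)^+$. *Then*

$$\min(RP)<\lim_{\delta\searrow0}\inf(P_\delta)<\min(RP^\sharp)=0.$$

*Proof.* **Step 1.** *The relaxed values.* An admissible relaxed control has state zero, and hence barycenter zero. On $K_V$ we have $w^2-1\le w+1$, with equality at $-1$ and $2$. Thus $\min(RP)=-\int_\Sigma\gamma$.

Where $\gamma>0$ we have $2n\notin Z$, so (1.4) excludes the value $2$. The measure $\frac12(\delta_{-1}+\delta_1)$ is admissible. Thus $\min(RP^\sharp)=0$.

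**Step 2.** *The first inequality.* For $|\vartheta|<1/10$ and $\xi\in Z$, we have $\xi\cdot n\le9/5$. If $v_k$ is admissible for $(P_{1/k})$ and $k>5$, then $v_k\ne2$ a.e. on this arc. Moreover $v_k\rightharpoonup^*0$, because $y_{v_k}\to0$. Therefore

$$J(y_{v_k},v_k)\ge-\int_{\Sigma\cap\{|\vartheta|\ge1/10\}}\gamma\,(1+v_k)\longrightarrow-\int_{\Sigma\cap\{|\vartheta|\ge1/10\}}\gamma>\min(RP).$$

**Step 3.** *The second inequality.* Let $u_k=\frac t4\sin k\vartheta$ and $h_k=\frac1{4k}|x|^k\sin k\vartheta$. The function $y_{u_k}-th_k$ solves the homogeneous Neumann problem with source $-h_k$. By Proposition 3.2(ii), $y_{u_k}\to0$ uniformly, $|\nabla y_{u_k}|\le1/2$ for large $k$, and

$$\nabla_\Gamma y_{u_k}=\tfrac t4\cos(k\vartheta)\,(-\sin\vartheta,\cos\vartheta)+o(1)\quad\text{uniformly on }\Sigma.$$

So for large $k$, the state $y_{u_k}$ satisfies (1.2) and $\pm1\in D_{y_{u_k}}$. On the set

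$$A_k=\{t>\tfrac12,\ \cos k\vartheta>\tfrac12,\ \vartheta>0,\ 0.75<\cos\vartheta<0.76\}$$

we have $\sin\vartheta>0.6$, and hence $2\cos\vartheta-\frac t4\cos(k\vartheta)\sin\vartheta<1.49$. Thus $2\in D_{y_{u_k}}$ on $A_k$ for large $k$.

Apply Proposition 6.2 to $u_k$, with $v_-=-1$ and $v_+=1+1_{A_k}$. For every $\delta>0$ and all large $k$, we obtain

$$\inf(P_\delta)\le-\int_{A_k}\gamma\,(1+u_k)\le-\frac34\int_{A_k}\gamma.$$

The last integral has a positive limit, which does not depend on $\delta$. □

## 8. Final remarks

Under **A1**–**A5**, Theorem 6.4 shows that $\inf(P)=\inf(RP^\sharp)$ holds exactly when $\inf(P_\delta)\to\inf(P)$. The stability criterion for properness in [1] thus carries over to gradient constraints, once (1.4) is included in the relaxed problem.

Theorem 6.3 does not involve the cost. For nonconvex $G$, however, we do not determine $\lim_\delta\inf(P_\delta)$. Example 7.2 shows that a formula for it must take into account the joint oscillations of the control and the tangential gradient.

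Finally, our state equation is less general than that of [1]: the operator is the Laplacian, $\Gamma$ and $\Psi$ are regular, and the control enters additively. We make no claim for a Carathéodory nonlinearity $\Psi(s,t,y,v)$, for which the uniform gradient estimate of Lemma 3.4 is not available.
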